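# When Is a Load-Balanced Network the Fastest for Weighted ADMM?

Claude

*Autonomous unpublished manuscript*

***Abstract*—The weighted alternating direction method of multipliers (ADMM) lets a designer choose and weight the arcs of a network. When Ling, Liu, Shi and Tian optimized a convergence bound under a budget of arcs, the selected network was nearly regular. We ask whether such load balance is optimal for the actual worst-case speed. For fixed, optimally scaled weights and smooth strongly convex objectives with condition number $\kappa\to\infty$, the convergence factor is $1-(1+o(1))/\sqrt{\tau\kappa}$, where $\tau$ is an explicit function of the weights. We then minimize $\tau$ over networks with $n\to\infty$ nodes and average degree at most $d$. First, the star is asymptotically optimal exactly when $2\le d\le3$, so the first $n/2$ edges beyond a spanning tree bring no gain. Second, for integers $3\le d\le21$, a network with a hub beats every balanced network. Third, for integers $d>900$ and nonnegative arc weights, regular expanders are asymptotically optimal, and every asymptotically optimal network is balanced.**

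***Index Terms*—ADMM, decentralized network, communication cost, load balance, expander graph.**

## I. Introduction

In decentralized consensus optimization, $n$ nodes cooperate to solve

$$\min_{x\in\mathbb R^p}\ \sum_{i=1}^n f_i(x),\tag{1}$$

where only node $i$ knows $f_i$. Each arc in use costs a message per iteration, so one would like to know where a limited number of arcs should go.

Ling, Liu, Shi and Tian [1] introduced a weighted ADMM for this purpose and chose its arcs by optimizing a bound on its rate. With 75 edges to place among 50 nodes, their procedure gave most nodes three neighbors. They noted a connection with expanders and left the phenomenon for future study. This paper asks whether load balance makes the algorithm fastest or merely makes the bound look good. The answer depends on the budget.

### A. Related Works

Linear rate bounds for decentralized ADMM appear in [1]–[4]. Exact rates are known for a given instance [5] and for a quadratic consensus problem [6]. Chow, Shi, Wu and Yin [7] recommend Ramanujan graphs for saving communication, while Scaman et al. [8] observe that the eigengap can badly misjudge a star. These works do not optimize the actual rate over all networks and weights within a budget.

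The closest mathematical results extend the Alon–Boppana theorem [9] to weighted graphs. For the ratio of the extreme nonzero Laplacian eigenvalues, Batson, Spielman and Srivastava [10] raised the question of whether Ramanujan graphs are best. Bounds that are sharp to leading order in $d$ are proved for large girth in [11], and for equal weighted degrees or few short odd cycles in [12]. See also [13], [14].

Our quantity replaces the largest eigenvalue by the mean of a freely chosen diagonal majorant, so it can be much smaller. On a star the eigenvalue ratio is $n$, whereas $\tau<4$. Lower bounds on the eigenvalue ratio therefore do not answer our question. A similar competition between hubs and regular graphs is known for unweighted algebraic connectivity [15].

We borrow the use of Lipschitz functions of large variance from [16], [17]. Pairing square roots of random walk probabilities with their sign-alternated versions comes from [9], [11].

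### B. Our Contributions and Paper Organization

Section II states the model. Section III shows that a single index $\tau$ determines the speed as $\kappa\to\infty$. Section IV contains the main results, all for $n\to\infty$:

- The star is optimal up to a sharp threshold of $3n/2$ edges, even if negative weights are allowed.
- Balanced networks are suboptimal for integer average degrees from 3 to 21.
- For integer average degrees above 900 and nonnegative weights, optimality forces balance.

Section V compares the designs numerically, and Section VI concludes with the cases left open.

### C. Notations

The all-one vector is $\mathbf 1$, and $\mathbf 1_S$ is the indicator of $S$. For $G\succeq0$, we write $\|X\|_G^2=\langle X,GX\rangle$, and $G^\dagger$ is the pseudoinverse. The largest and smallest nonzero eigenvalues are $\sigma_{\max}$ and $\tilde\sigma_{\min}$. Variances of vectors are taken under the uniform distribution on nodes. Finally,

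$$R_d=\frac{d+2\sqrt{d-1}}{d-2\sqrt{d-1}}=\left(\frac{\sqrt{d-1}+1}{\sqrt{d-1}-1}\right)^2 .$$

## II. Problem Formulation

### A. Weighted ADMM

Stack the local variables as the rows of $X$, and let $f(X)=\sum_i f_i(x_i)$. The algorithm of [1] is

$$\begin{aligned}X^{k+1}&=\arg\min_X\ f(X)+\langle X,\Lambda^k-(D+A)X^k\rangle+\langle X,DX\rangle,\\ \Lambda^{k+1}&=\Lambda^k+(D-A)X^{k+1}.\end{aligned}\tag{2}$$

We call $(D,A)$ a *design* if it meets the convergence conditions of [1]. That is, $D$ is positive diagonal, $A$ is symmetric, $W=D-A$ and $M=D+A$ are positive semidefinite, and $\mathbf 1$ spans the null space of $W$.

The edges are the pairs $i\ne j$ with $w_{ij}:=a_{ij}\neq0$. They form a connected graph. The design is *nonnegative* if every $w_{ij}\ge0$. Unless stated otherwise, weights may have either sign.

Put $\sigma=\tilde\sigma_{\min}(W)$ and $b_i=2d_{ii}$. Every real or complex vector $x$ satisfies

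$$\sigma\Big(\|x\|^2-\frac{|\mathbf 1^Tx|^2}{n}\Big)\le x^*Wx=\sum_{\{i,j\}}w_{ij}|x_i-x_j|^2\le\sum_i b_i|x_i|^2.\tag{3}$$

The *index* of the design is

$$\tau=\frac b\sigma,\qquad b=\frac1n\sum_i b_i=\frac{\mathbf 1^TM\mathbf 1}{n}.\tag{4}$$

It is unchanged when $D$ and $A$ are scaled together.

### B. Communication Model

As in the experiment of [1], any two nodes may be linked. The *load* $n_i$ of node $i$ is its number of neighbors. A design has *budget* $d$ if it uses at most $dn$ arcs, that is, $\sum_i n_i\le dn$.

We consider sequences of designs with $d$ fixed and $n\to\infty$, taking $n$ even so that regular graphs exist. For an integer $d$, a sequence is *balanced* if

$$\sum_i|n_i-d|=o(n).$$

## III. Convergence Speed

### A. Assumptions and Exact Speed

**Assumption 1:** Each $f_i$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient. We write $\kappa=L/\mu$.

Let $\varrho(D,A)$ be the supremum of $\limsup_k\|X^k-X^*\|^{1/k}$ over these objectives and over initial points with $\mathbf 1^T\Lambda^0=0$. Here $X^*$ is the consensual solution of (1).

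**Theorem 1:** Under Assumption 1, every fixed design satisfies

$$\inf_{c>0}\varrho(cD,cA)=1-\frac{1+o(1)}{\sqrt{\tau\kappa}}\qquad(\kappa\to\infty).$$

*Proof:* See Appendix A. ∎

The number of iterations per digit of accuracy is thus proportional to $\sqrt\tau$. The criterion of [1] has $\sigma_{\max}(M)$ in place of $b$.

### B. Supporting Lemmas

We use Friedman's theorem [18], [19]: for fixed $d\ge3$ and even $n\to\infty$, there are $d$-regular graphs whose nontrivial adjacency eigenvalues have modulus at most $2\sqrt{d-1}+o(1)$.

**Lemma 1 (Lipschitz functions):** If a real vector $\phi$ satisfies $|\phi_i-\phi_j|\le1$ on every edge, then $\tau\ge4\operatorname{Var}\phi$.

*Proof:* Applying (3) to $x_j=e^{\mathrm it\phi_j}$ gives

$$0\le F(t):=2\sum_{\{i,j\}}w_{ij}\big(1-\cos t(\phi_i-\phi_j)\big)\le nb .$$

Bernstein's inequality [20] says that differentiation does not increase the supremum norm of a trigonometric sum with frequencies in $[-1,1]$. Applied twice to $F-nb/2$, it gives $F''(0)\le nb/2$. On the other hand, $F''(0)=2\phi^TW\phi\ge2n\sigma\operatorname{Var}\phi$. ∎

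**Lemma 2 (Localized vectors):** Fix $\Delta,\delta>0$. Let $N$ be the Laplacian of a positively weighted graph on at most $n$ nodes, whose loads and weighted degrees are at most $\Delta$. For each node $r$, put $p^r=\delta(\delta I+N)^{-1}\mathbf 1_{\{r\}}$. Then $p^r$ is positive on the component of $r$ and zero elsewhere, and

$$\sum_ip_i^r=\sum_rp_i^r=1,\qquad Np^r=\delta(\mathbf 1_{\{r\}}-p^r),\qquad\Big(\sum_i\sqrt{p_i^r}\Big)^2=o(n),$$

uniformly in $r$ and in the graph.

*Proof:* With $\beta=\Delta/(\Delta+\delta)$,

$$\delta(\delta I+N)^{-1}=(1-\beta)\sum_{m\ge0}\beta^m(I-N/\Delta)^m .$$

Since $I-N/\Delta$ is symmetric and stochastic, only the last claim remains. The ball of radius $m$ about $r$ has at most $(\Delta+1)^m$ nodes, and $p^r$ has mass at most $\beta^m$ outside it. By Cauchy–Schwarz, $\sum_i\sqrt{p_i^r}\le(\Delta+1)^{m/2}+\sqrt{n\beta^m}$. Let $m\to\infty$ slowly. ∎

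**Lemma 3 (Hub designs):** Let $N$ be the Laplacian of a connected, positively weighted graph on $m\le n-2$ nodes, with nonzero eigenvalues in $[g,1]$. Join a hub to these nodes with weight $x>0$, and to the other $\ell=n-1-m$ nodes with weight $w>0$. If $x,w$ are fixed and $m/n\to\alpha$, these weights admit a nonnegative design with

$$\tau\le\frac{\alpha(1+x)^2+4(1-\alpha)w}{\min\left\{x+g,\ w,\ \dfrac{xw}{\alpha x+(1-\alpha)w}\right\}}+o(1).\tag{5}$$

*Proof:* Let $y$ be a vector on the $m$ nodes, with mean $\bar y$, and let $y_0$ be the value at the hub. Then

$$\begin{aligned}y^TNy+x\sum_i(y_i-y_0)^2&\le(1+x)\|y\|^2+m(-\bar y^2-2x\bar yy_0+xy_0^2)\\&\le(1+x)\|y\|^2+mx(1+x)y_0^2.\end{aligned}$$

Each remaining edge contributes at most $2wy_i^2+2wy_0^2$. Hence some diagonal $2D\succeq W$ has trace $m(1+x)^2+4w\ell$.

Vectors with zero sum on one group, and zero elsewhere, give eigenvalues of $W$ that are at least $x+g$ or equal to $w$. Vectors constant on each group give $0$ and the roots of

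$$\lambda^2-(x+w+mx+\ell w)\lambda+xwn=0.$$

Both roots are at least $xwn/(x+w+mx+\ell w)$, which proves (5). ∎

## IV. Maximizing Speed With Limited Arcs

### A. Small Budgets

The star with unit weights and $D$ equal to its degree matrix has $n-1$ edges and $\tau=4(1-1/n)$.

**Theorem 2:**

(a) Every sequence of designs with budget $3$ has $\tau\ge4-o(1)$. If also $\max_in_i=o(n)$, then $\tau\ge5-o(1)$.

(b) For every real $d>3$, some sequence of nonnegative designs with budget $d$ has $\limsup\tau<4$.

*Proof:* For (a), see Appendix B.

For (b), choose $\alpha\in(1/2,1)$ and an integer $K\ge1$ with $\alpha(1+\frac1{2K+2})<\frac{d-2}2$. Attach $K$ leaves to each node of a cubic graph from Friedman's theorem, so that the result has $m=\alpha n+O(1)$ nodes. It has $m(1+\frac1{2K+2})$ edges.

Each Laplacian eigenvalue of this graph equals $1$ or solves $\lambda^2-(\nu+K+1)\lambda+\nu=0$, where $\nu$ is a Laplacian eigenvalue of the cubic graph. After scaling, the nonzero ones therefore lie in $[g,1]$, with $g>0$ independent of $n$.

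Apply Lemma 3 with $x=1$ and $w=1+\epsilon$, where $0<\epsilon\le g$. The budget is respected for large $n$, and

$$\limsup\tau\le\frac{4(1+(1-\alpha)\epsilon)^2}{1+\epsilon}.$$

This is below $4$ for small $\epsilon$, because $\alpha>1/2$. ∎

### B. Balanced Networks Versus Hubs

**Theorem 3:** Let $d\ge3$ be an integer.

(a) Every balanced sequence has $\tau\ge R_d-o(1)$, and some nonnegative $d$-regular designs have $\tau\to R_d$.

(b) If $d\le21$, some sequence of nonnegative designs with budget $d$, each having a node of load $n-1$, has $\limsup\tau<R_d$.

*Proof:* The lower bound in (a) is proved in Appendix C. To attain it, let $W$ be the Laplacian of a graph from Friedman's theorem and take $2D=\sigma_{\max}(W)I$.

For (b), the star suffices when $d\le9$, since then $R_d>R_{10}=4$. For $10\le d\le21$, apply Lemma 3 to a $(d-2)$-regular graph on $n-2$ nodes from Friedman's theorem. Take $g=1/R_{d-2}-o(1)$, $x=1-2/R_{d-2}$ and $w=1$. The design has $d(n-2)/2+1$ edges, and

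$$\limsup\tau\le H_d:=4\Big(1-\frac1{R_{d-2}}\Big)=\frac{16\sqrt{d-3}}{(\sqrt{d-3}+1)^2}.\tag{6}$$

Table I verifies $H_d<R_d$ in these twelve cases. ∎

### C. Large Budgets

With enough arcs, hubs lose their advantage. The next theorem assumes nothing about girth, individual loads or the sizes of the weights.

**Theorem 4:** Let $d>900$ be an integer. Every sequence of nonnegative designs with budget $d$ has $\tau\ge R_d-o(1)$. If $\tau\to R_d$, the sequence is balanced.

*Proof:* See Appendix D. ∎

The arc selection problem [1, (16)] maximizes $\sigma$ subject to the budget and $\sigma_{\max}(M)\le\rho$, for a fixed $\rho>0$.

**Corollary 1:** For an integer budget $d>900$ and nonnegative weights, the optimal value of that problem on the complete network tends to $\rho/R_d$. Every feasible sequence approaching this value is balanced.

*Proof:* By (4), $\tau\le\sigma_{\max}(M)/\sigma\le\rho/\sigma$. Both inequalities are equalities for the regular designs of Theorem 3(a), suitably scaled. Apply Theorem 4. ∎

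### D. Discussions

For constant $D$, the lower bound of Theorem 4 reduces to the eigenvalue ratio bound considered in [10]–[14]. Our concern is the free diagonal, which allows arbitrarily heavy hubs, and the structure of the optimizers. Theorem 3(b) shows that with a free diagonal the bound is false for $3\le d\le21$.

The criterion of [1] cannot see the advantage of a star. By (3), every edge of a star has weight at least $\sigma(1-1/n)$. The hub's row of $M$ then gives $\sigma_{\max}(M)/\sigma\ge(1-1/n)\sqrt{n-1}$.

## V. Numerical Comparison

Table I evaluates the formulas above. No simulation is involved.

**Table I. Best balanced index $R_d$ and hub bound $H_d$**

| $d$ | $R_d$ | $H_d$ | $d$ | $R_d$ | $H_d$ |
|---|---|---|---|---|---|
| 10 | 4.000 | 3.185 | 16 | 2.877 | 2.720 |
| 11 | 3.705 | 3.088 | 17 | 2.778 | 2.663 |
| 12 | 3.472 | 3.000 | 18 | 2.691 | 2.610 |
| 13 | 3.282 | 2.921 | 19 | 2.614 | 2.560 |
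| 14 | 3.124 | 2.848 | 20 | 2.545 | 2.513 |
| 15 | 2.991 | 2.781 | 21 | 2.484 | 2.470 |

At $d=3$, the budget used in [1], we have $R_3\approx33.97$. In our limit, the best balanced network then needs $\sqrt{R_3/4}\approx2.91$ times as many iterations as the star and about $4.37$ times as many unicast messages.

## VI. Conclusion

For ill-conditioned problems on large networks, load balance slows the weighted ADMM at small budgets. At large integer budgets and with nonnegative weights, it is necessary for optimal speed.

All comparisons take $\kappa\to\infty$ before $n\to\infty$, and they do not charge for congestion at a hub. We have not determined the optimal index for $3<d\le900$, whether balance is optimal for $22\le d\le900$, or whether Theorem 4 holds with negative weights.

## Appendix A: Proof of Theorem 1

We use the following elementary fact. If $S$ is symmetric and $\mathbf 1^TS\mathbf 1>0$, then

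$$W+\epsilon S\succ0\quad\text{for all sufficiently small }\epsilon>0.\tag{7}$$

Put $c_*=\sqrt{\mu L/(\sigma b)}$ and $t_*=(\tau\kappa)^{-1/2}=c_*\sigma/L=\mu/(c_*b)$.

*Upper bound.* Take $c=c_*$. Let $x^k=X^k-X^*$ and $\lambda^k=\Lambda^k+\nabla f(X^*)$. The columns of $\lambda^k$ lie in the range of $W$. With $s=x^{k+1}-x^k$, (2) gives

$$g:=\nabla f(X^{k+1})-\nabla f(X^*)=-\lambda^{k+1}-cMs,\qquad\lambda^{k+1}-\lambda^k=cWx^{k+1}.$$

The Lyapunov function of [1], $V^k=c^{-1}\|\lambda^k\|_{W^\dagger}^2+c\|x^k\|_M^2$, therefore satisfies

$$V^k-V^{k+1}=2\langle g,x^{k+1}\rangle+c\|x^{k+1}\|_W^2+c\|s\|_M^2 .$$

By [21, Thm. 2.1.12], $\langle g,x^{k+1}\rangle\ge\mu'\|x^{k+1}\|^2+\|g\|^2/(L+\mu)$, where $\mu'=\mu L/(L+\mu)$. Cauchy–Schwarz and $c/L\to0$ give

$$\frac{2\|g\|^2}{L+\mu}+c\|s\|_M^2\ge\frac{\|\lambda^{k+1}\|^2}{(L+\mu)/2+c\,\sigma_{\max}(M)}\ge(2-o(1))\,t_*\,c^{-1}\|\lambda^{k+1}\|_{W^\dagger}^2 .$$

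Next apply (7) with $S=I-\xi M/b$ and $\epsilon=2\mu'/c\to0$, for any fixed $\xi<1$. This gives

$$2\mu'\|x^{k+1}\|^2+c\|x^{k+1}\|_W^2\ge(2-o(1))\,t_*\,c\|x^{k+1}\|_M^2 .$$

Hence $V^k\ge(1+(2-o(1))t_*)V^{k+1}$. Since $2\mu'\|x^{k+1}\|^2\le V^k$, the upper bound follows.

*Lower bound.* Let every $f_i(x)=hx^2/2$, and put $Q(t)=W-(th/c)I+t^2M$. If $Q(t)x=0$ with $t>0$ and $x\ne0$, then

$$X^k=(1+t)^{-k}x,\qquad\Lambda^k=-(c/t)WX^k$$

solves (2) for $(cD,cA)$. Thus $\varrho\ge1/(1+t)$. Fix $\xi>1$ and let $\kappa$ be large.

If $c\ge c_*$, take $h=\mu$ and $t_1=\xi\mu/(cb)\le\xi t_*$. Then $Q(t_1)=W+t_1^2(M-bI/\xi)\succ0$ by (7), whereas $\mathbf 1^TQ(t)\mathbf 1<0$ for small $t>0$.

If $c\le c_*$, take $h=L$ and $t_1=\xi c\sigma/L\le\xi t_*$. The second smallest eigenvalue of $Q(t_1)=W-\xi\sigma I+t_1^2M$ is negative, whereas that of $Q(0)$ is positive.

In either case $Q(t)$ is singular for some $0<t\le\xi t_*$. How large $\kappa$ must be does not depend on $c$. Let $\xi\downarrow1$. ∎

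## Appendix B: Proof of Theorem 2(a)

By Lemma 1, it suffices to find Lipschitz functions of large variance.

*Counting edges.* Choose $\Delta\to\infty$ with $\Delta=o(n)$. Let $Z$ be the set of nodes with load above $\Delta$, so $|Z|=o(n)$. Delete $Z$ and fix a spanning tree of each remaining component. Call a component *large* if it has more than $\sqrt n$ nodes, and *small* otherwise.

Passing to subsequences, assume that the following counts, divided by $n$, converge:

- nodes in large components, to $\alpha$;
- nodes in large components with a neighbor in $Z$, to $\beta$;
- remaining edges outside the spanning trees, to $z$.

There are at most $\sqrt n$ large components, and each small component has an edge to $Z$. One such edge per small component, together with the trees, accounts for $n-o(n)$ edges. The total is at most $3n/2$, so

$$\beta+z\le1/2.\tag{8}$$

*Case 1: $\alpha\le1/2$.* Split the components into two groups with $n/2+o(n)$ nodes each, by adding small components to the large ones. Put $\phi=\pm1$ on the groups and $\phi=0$ on $Z$. The variance tends to $1$.

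*Case 2: $1/2<\alpha\le5/6$.* Put $\phi=-1$ on small components and $\phi=0$ on $Z$. On large components, put $\phi=1$ at neighbors of $Z$ and $\phi=2$ elsewhere. The variance tends to

$$4(1-\alpha)\beta+9(1-\alpha)(\alpha-\beta)+\beta(\alpha-\beta).$$

This is concave in $\beta\in[0,1/2]$. At $\beta=0$ it equals $9\alpha(1-\alpha)\ge5/4$. At $\beta=1/2$ it equals $1+3x-9x^2\ge1$, where $x=\alpha-1/2\le1/3$.

*Case 3: $\alpha>5/6$.* Give each remaining node a volume equal to one plus its remaining degree. The total volume is at most $4n$. Root the trees and work upward, cutting the edge above a node whenever the subtree still attached at that node has volume at least $K=\sqrt{n/\Delta}$. This cuts at most $4n/K=o(n)$ edges and leaves pieces of volume at most $1+\Delta+\Delta K=o(n)$.

Give the pieces independent uniform signs. Call a node *exposed* if it has a neighbor of the opposite sign. Put $\phi=0$ on $Z$. Elsewhere, give $\phi_i$ the sign of its piece and the modulus

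$$|\phi_i|=\begin{cases}1/2&\text{if $i$ is exposed},\\1&\text{if $i$ is not exposed and has a neighbor in $Z$},\\3/2&\text{otherwise}.\end{cases}$$

Then $|\phi_i-\phi_j|\le1$ on every edge. The expected number of exposed nodes is at most $zn+o(n)$, and exposure lowers $\phi_i^2$ by at most $2$. By (8),

$$\frac1n\mathbb E\|\phi\|^2\ge1+\frac54(\alpha-\beta)-2z-o(1)\ge\frac54\alpha-o(1).$$

Each $\phi_i$ has mean zero by symmetry. The number of values $\phi_i$ influenced by a piece is at most its volume, so all but $o(n^2)$ pairs $(\phi_i,\phi_j)$ are independent. Thus $\mathbb E(\mathbf 1^T\phi/n)^2=o(1)$. Some choice of signs therefore has $\operatorname{Var}\phi\ge5\alpha/4-o(1)$, and $5\alpha/4>1$.

Finally, if $\max_in_i=o(n)$, choose $\Delta$ so that $Z$ is empty. Then $\alpha=1$, and Case 3 gives $\tau\ge5-o(1)$. ∎

## Appendix C: Proof of the Lower Bound in Theorem 3(a)

Normalize $\sigma=1$ and put $q=d-1$. Let $U=\{i:n_i\le d\}$, and let $\partial\subseteq U$ consist of the nodes with a neighbor outside $U$. Balance gives $|U|=n-o(n)$ and $|\partial|=o(n)$. For $i\in U$, put $k_i=\sum_{j\notin U}w_{ij}$.

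Apply Lemma 2 to the *unweighted* graph induced on $U$. Fix $r$, and suppose the largest ratio of $p^r$ across an edge of its component is $t=p^r_j/p^r_i$. If $i$ has $m\le d$ neighbors in $U$, then $Np^r\ge-\delta p^r$ gives $\delta+m\ge t+(m-1)/t$. Hence $(1-1/t)(t-q)\le\delta$, and so $t\le q+2\delta$.

Fix an integer $K$. With distances measured within $U$, set

$$\zeta_i=(1+\delta)^{-\max\{K-\operatorname{dist}(i,\partial),\,0\}},\qquad\psi_i=\sqrt{\zeta_ip_i^r}.$$

Then $\zeta_i=1$ at all but $o(n)$ nodes. Adjacent values of $\psi$ have ratio at most $1/\eta$, where $\eta^{-2}=(q+2\delta)(1+\delta)$.

Let $s$ be uniform on $[0,1)$. On the component of $r$, define

$$m_i=\lfloor\log_\eta\psi_i+s\rfloor,\qquad\phi_i=C\eta^{m_i-s},\qquad\tilde\phi_i=(-1)^{m_i}\phi_i,$$

and extend both vectors by zero. The ratio $\phi_i/\psi_i$ is bounded, and its law does not depend on $i$ or $r$. Choose $C$ so that $\mathbb E\phi_i^2=\psi_i^2$.

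Adjacent values of $m_i$ differ by at most one. Every edge inside $U$ therefore satisfies $(\tilde\phi_i-\tilde\phi_j)^2=R(\phi_i-\phi_j)^2$, where $R=(1+\eta)^2/(1-\eta)^2$. Whatever the signs of the weights,

$$\sum_ib_i\phi_i^2\ge\tilde\phi^TW\tilde\phi=R\,\phi^TW\phi-(R-1)\sum_ik_i\phi_i^2 .$$

Take expectations and sum over $r$. By (3) and Lemma 2,

$$n\tau\ge R(n-o(n))-(R-1)(1+\delta)^{-K}\sum_{i\in U}k_i .$$

The last sum equals $\mathbf 1_U^TW\mathbf 1_U\le n\tau$. Let $n\to\infty$, then $K\to\infty$, then $\delta\to0$. ∎

## Appendix D: Proof of Theorem 4

Normalize $\sigma=1$. Put

$$q=d-1,\quad\eta=q^{-1/2}\le\tfrac1{30},\quad u_0=\ln\tfrac1\eta,\quad\theta=\tfrac{1+\eta}{1-\eta}=\coth\tfrac{u_0}2,$$

$$R=R_d=\theta^2,\qquad\gamma=\tfrac12(R-1)\theta\eta^2 .$$

Then $\theta<1.07$, $R<1.143$ and $R+\gamma d<1.22$. The budget implies

$$n(\tau-R)\ge\sum_i\big[b_i-R+\gamma(n_i-d)\big].\tag{9}$$

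We bound the right side from below by nonnegative local terms, up to a small error.

*Step 1: Two scalar inequalities.* For $u\ge0$, write $y=e^{-u}$ and $v=u-u_0$. Define

$$G(u)=\sin^2\!\Big(\frac{\pi u}{2u_0}\Big)\frac{\sinh^2(u_0/2)}{\sinh^2(u/2)},\qquad g(v)=\min\{1,-\theta v\},\qquad\chi(y)=\frac{2(y-\eta)^2}{1+y^2},$$

with $G(0)$ given by continuity. We claim that

$$G(u)-1\ge g(v)+3\chi(y).\tag{10}$$

Put $x=-\theta v$. Concavity of $\ln\sinh$, the bound $\cos^2z\ge1-z^2$, and $(\pi/(2u_0))^2<0.214$ give

$$G\ge e^x(1-0.214x^2).$$

- If $x<-2$, then $G-1-x\ge1\ge6\eta^2\ge3\chi$.
- If $-2\le x\le1$, then $e^x-1-x=x^2e^x\int_0^1se^{-sx}ds\ge(1-2/e)x^2e^x$. Thus $G-1-x\ge0.05x^2e^x$. Also $3\chi\le6\eta^2(e^x-1)^2\le12\eta^2x^2e^x$, which is no larger.
- If $x>1$, it suffices to show $G\ge2+6y^2/(1+y^2)$. For $0<u\le u_0$, $G$ decreases in $u$ and increases in $u_0$, by the monotonicity of $\sin z/z$ and $\sinh z/z$. Its value at $x=1$ exceeds $2.13$, which covers $y\le1/7$. For $u_0=\ln30$, we have $G(\ln7)>3.3$ and $G(\ln2)>5.5$. These cover $1/7\le y\le1/2$ and $1/2\le y\le1$, respectively.

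This proves (10). Next let

$$\Phi(v)=g(v)-\tfrac5{12}g(v)^2+\tfrac\theta2(e^{2v}-1).$$

Since $e^{2v}-1-2v\ge v^2$ for $v\ge-1$,

$$\Phi(v)\ge0.05v^2\quad(v\ge-1/\theta),\qquad\Phi(v)\ge\tfrac7{12}-\tfrac\theta2>0.04\quad(v\le-1/\theta).\tag{11}$$

*Step 2: Removing heavy nodes.* Let $Z=\{i:b_i>2\text{ or }n_i>4/\gamma\}$, and let $U$ be its complement. For $i\in U$, let $k_i=\sum_{j\in Z}w_{ij}$, and let $n_i'$ be the number of neighbors in $U$.

By (3), $\sum_{j\ne i}w_{ij}\le b_i$. Either condition defining $Z$ therefore gives

$$b_i-R+\gamma(n_i-d)\ge0.36\sum_{j\ne i}w_{ij}+0.06+\tfrac\gamma2n_i\qquad(i\in Z).\tag{12}$$

*Step 3: Test vectors.* Fix $0<\delta\le1/4$ and apply Lemma 2 to the *weighted* graph induced on $U$. Fix $r\in U$ and let $\psi=\sqrt{p^r}$. Until we sum over $r$, all nodes and edges belong to the component of $r$. Each edge carries the values

$$u=|\ln(\psi_i/\psi_j)|,\qquad\varepsilon_{ij}=w_{ij}(\psi_i-\psi_j)^2,$$

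and the corresponding $y$ and $v$. Put $\bar k=\sum_ik_i\psi_i^2$ and $H=W_{UU}-I$. Then $\sum\varepsilon_{ij}=\psi^TH\psi+1-\bar k$.

By (3), $-\mathbf 1\mathbf 1^T/n\preceq H\preceq I$. Apply these bounds to $\phi=\psi-H\psi$:

$$-\frac{(\mathbf 1^T\phi)^2}n\le\phi^TH\phi\le\psi^TH\psi-\|H\psi\|^2.$$

Here $\mathbf 1^T\phi=\sum_i(2-k_i)\psi_i$ and $0\le k_i\le2$. Lemma 2 thus gives $\psi^TH\psi\ge\|H\psi\|^2-o(1)$.

Now let $\tilde\psi_j=\psi_j\exp(\mathrm i\pi\ln\psi_j/u_0)$, extended by zero. Since $R-1=\sinh^{-2}(u_0/2)$,

$$w_{ij}|\tilde\psi_i-\tilde\psi_j|^2=\big(1+(R-1)G(u)\big)\varepsilon_{ij}.$$

The upper bound in (3), applied to $\tilde\psi$, yields

$$\sum_ib_i\psi_i^2-R\ge R\,\psi^TH\psi+(R-1)\Big[\sum(G(u)-1)\varepsilon_{ij}-\bar k\Big].$$

Using (10) and $R/(R-1)>6$, we obtain

$$\frac{\sum_ib_i\psi_i^2-R}{R-1}\ge6\|H\psi\|^2+\sum\big(g(v)+3\chi(y)\big)\varepsilon_{ij}-\bar k-o(1).\tag{13}$$

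*Step 4: Energy entering a node.* Fix $i$ and write $t_j=\psi_j/\psi_i$ for its neighbors. Define

$$E_i=\sum_jw_{ij}(t_j-1)_+^2,\qquad h_i=\sum_jw_{ij}(1-t_j^2),$$

$$F_i=\frac{(H\psi)_i}{\psi_i}=\sum_jw_{ij}(1-t_j)+k_i-1.$$

Since $h_i=(Np^r)_i/p_i^r$, we have $-\delta\le h_i\le2$ and $\sum_i\psi_i^2|h_i|\le2\delta$. Hence $\sum_i\psi_i^2h_i^2\le4\delta$.

With $m(t)=(t-1)_+^2-(t-1)(t-\eta)/(1+\eta)$, direct substitution gives

$$E_i-1=F_i-\frac{h_i}{1+\eta}+\Big(\sum_jw_{ij}m(t_j)-k_i\Big).\tag{14}$$

For $y=\min\{t,1/t\}$, checking $t\ge1$ and $t<1$ separately gives

$$m(t)^2\le\max\{1,t\}^2(t-1)^2(y-\eta)^2=\tfrac12(1+t^2)(t-1)^2\chi(y).$$

Moreover, $k_i+\frac12\sum_jw_{ij}(1+t_j^2)\le2-h_i/2\le17/8$. By Cauchy–Schwarz, the square of the parenthesis in (14) is at most

$$\tfrac{17}8\Big(k_i+\sum_jw_{ij}(t_j-1)^2\chi(y_j)\Big).$$

Apply $(a_1+a_2+a_3)^2\le10a_1^2+20a_2^2+\frac{20}{17}a_3^2$ to (14), multiply by $\frac35\psi_i^2$, and sum over $i$. Each edge occurs twice, so

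$$\tfrac35\sum_i\psi_i^2(E_i-1)^2\le6\|H\psi\|^2+48\delta+\tfrac32\bar k+3\sum\chi(y)\varepsilon_{ij}.\tag{15}$$

*Step 5: The critical inequality.* Assign each edge to its endpoint with the smaller $\psi$, breaking ties arbitrarily. Let $J_i$ be the set of neighbors whose edges are assigned to $i$. For $j\in J_i$, the edge's value of $v$ is $v_j=\ln(\eta t_j)$. Define

$$T_i=\tfrac35(E_i-1)^2+\sum_{j\in J_i}w_{ij}(t_j-1)^2g(v_j)+\frac{\theta\eta^2}2\Big[\sum_{j\in J_i}(1+t_j^2)-d\Big].$$

Combining (13) and (15) gives

$$\frac{\sum_ib_i\psi_i^2-R+\gamma\big[\sum_{\{i,j\}}(\psi_i^2+\psi_j^2)-d\big]}{R-1}+\tfrac52\bar k\ge\sum_i\psi_i^2T_i-48\delta-o(1).\tag{16}$$

Every $T_i$ is nonnegative. If $J_i$ is empty, then $T_i=\frac35-\frac\theta2(1+\eta^2)>0.06$. Otherwise, choose $j^*\in J_i$ with the largest $t_j$, and put

$$v_i^*=v_{j^*},\qquad O_i=\sum_{j\in J_i\setminus\{j^*\}}(1+t_j^2).$$

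Since $g$ is nonincreasing and $\eta^2d=1+\eta^2$,

$$\begin{aligned}T_i&\ge\tfrac35(E_i-1)^2+E_i\,g(v_i^*)+\tfrac\theta2(e^{2v_i^*}-1)+\tfrac{\theta\eta^2}2O_i\\&\ge\Phi(v_i^*)+\tfrac{\theta\eta^2}2O_i\ \ge\ 0.\end{aligned}\tag{17}$$

The second inequality minimizes over $E_i$, and the third is (11).

Sum (16) over $r$, using $\sum_rp_i^r=1$, and write $\Theta=\sum_{r,i}p_i^rT_i^r\ge0$. Because $\frac52(R-1)<0.36$, the terms involving $k_i$ are covered by (12). Thus (9) gives

$$n(\tau-R)\ge(R-1)\Theta+\sum_{i\in Z}\big(0.06+\tfrac\gamma2n_i\big)-48\delta n-o(n).\tag{18}$$

Since $\delta$ is arbitrary, $\tau\ge R-o(1)$.

*Step 6: Optimality forces balance.* Suppose $\tau\to R$. The set $Z$ does not depend on $\delta$, so (18) gives

$$\sum_{i\in Z}(1+n_i)=o(n),\qquad\limsup\frac\Theta n\le\frac{48\delta}{R-1}.\tag{19}$$

For $i\in U$, Lemma 2 and $(q-1)d=q^2-1$ give

$$(q-1)(n_i'-d)=\sum_r\Big[\sum_{j\in U,\ j\sim i}(qp_j^r-p_i^r)-(q^2-1)p_i^r\Big].$$

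For a fixed $r$, group the terms of these brackets by the node to which each edge is assigned.

- The edge $\{i,j^*\}$, together with $-(q^2-1)p_i^r$, contributes $q^2p_i^r(e^{2v_i^*}-1)$ to the bracket of $i$. It contributes $-qp_i^r(e^{2v_i^*}-1)$ to the bracket of $j^*$.
- The other edges assigned to $i$ contribute at most $(q+1)p_i^rO_i$ in total absolute value.
- If $J_i$ is empty, the term $-(q^2-1)p_i^r$ remains.

Set $S_i^r=|e^{2v_i^*}-1|+O_i$, or $S_i^r=1$ when $J_i$ is empty. Then

$$(q-1)\sum_{i\in U}|n_i'-d|\le2q^2\sum_{r,i}p_i^rS_i^r .$$

By (11), (17) and the limit $e^{-2v}\Phi(v)\to\theta/2$ as $v\to\infty$, every $\epsilon>0$ admits a constant $C=C(\epsilon,d)$ with $S_i^r\le\epsilon+CT_i^r$. The last double sum is therefore at most $\epsilon n+C\Theta$.

Let $n\to\infty$, then $\delta\to0$, then $\epsilon\to0$. By (19), $\sum_{i\in U}|n_i'-d|=o(n)$. Also by (19), $Z$ contains $o(n)$ nodes and meets $o(n)$ edges. Hence $\sum_i|n_i-d|=o(n)$. ∎

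## References

[1] Q. Ling, Y. Liu, W. Shi, and Z. Tian, "Weighted ADMM for fast decentralized network optimization," *IEEE Trans. Signal Process.*, vol. 64, 2016.

[2] W. Shi, Q. Ling, K. Yuan, G. Wu, and W. Yin, "On the linear convergence of the ADMM in decentralized consensus optimization," *IEEE Trans. Signal Process.*, vol. 62, 2014.

[3] A. Makhdoumi and A. Ozdaglar, "Convergence rate of distributed ADMM over networks," arXiv:1601.00194.

[4] M. Ma, B. Li, and G. Giannakis, "Tight linear convergence rate of ADMM for decentralized optimization," arXiv:1905.10456.

[5] F. Iutzeler, P. Bianchi, P. Ciblat, and W. Hachem, "Explicit convergence rate of a distributed alternating direction method of multipliers," arXiv:1312.1085.

[6] G. França and J. Bento, "How is distributed ADMM affected by network topology?" arXiv:1710.00889.

[7] Y.-T. Chow, W. Shi, T. Wu, and W. Yin, "Expander graph and communication-efficient decentralized optimization," arXiv:1612.00903.

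[8] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, "Optimal algorithms for smooth and strongly convex distributed optimization in networks," arXiv:1702.08704.

[9] A. Nilli, "On the second eigenvalue of a graph," *Discrete Math.*, vol. 91, 1991.

[10] J. Batson, D. Spielman, and N. Srivastava, "Twice-Ramanujan sparsifiers," *SIAM J. Comput.*, vol. 41, 2012.

[11] N. Srivastava and L. Trevisan, "An Alon-Boppana type bound for weighted graphs and lowerbounds for spectral sparsification," arXiv:1707.06364.

[12] A. Chen, J. Shi, and L. Trevisan, "Cut sparsification of the clique beyond the Ramanujan bound: A separation of cut versus spectral sparsification," arXiv:2008.05648.

[13] A. Polyanskii and R. Sadykov, "Alon-Boppana-type bounds for weighted graphs," arXiv:2305.07560.

[14] J. Ma, Q. Tang, Y. Wang, and Z. Zheng, "On Spielman's Laplacian eigenratio conjecture and related problems," arXiv:2604.17907.

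[15] T. Kolokolnikov, "Maximizing algebraic connectivity for certain families of graphs," *Linear Algebra Appl.*, vol. 471, 2015.

[16] N. Alon, R. Boppana, and J. Spencer, "An asymptotic isoperimetric inequality," *Geom. Funct. Anal.*, vol. 8, 1998.

[17] J. Sun, S. Boyd, L. Xiao, and P. Diaconis, "The fastest mixing Markov process on a graph and a connection to a maximum variance unfolding problem," *SIAM Rev.*, vol. 48, 2006.

[18] J. Friedman, "A proof of Alon's second eigenvalue conjecture and related problems," *Mem. Amer. Math. Soc.*, vol. 195, 2008.

[19] C. Bordenave, "A new proof of Friedman's second eigenvalue theorem and its extension to random lifts," *Ann. Sci. Éc. Norm. Supér.*, vol. 53, 2020.

[20] R. Boas, *Entire Functions*, ch. 11. Academic Press, 1954.

[21] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
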